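# Sharp and tuning-free quotient-law inference for latent treatment effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Two proxies of a finite latent class identify the quotient law $\nu_P$, the distribution of class-average treatment effects. CausalSmith [2026] proved that $\nu_P$ is Lipschitz in five observable moment blocks and estimable at rate root-$n$ in the Wasserstein distance $W_1$. That theory treats the number of classes $k$, the proxy dimensions, an envelope $L$, a floor $\pi_0$ on latent cell masses, and a rank margin $\sigma_0$ as fixed and known.

This paper determines the dependence on all of these parameters. Up to universal factors, the best Lipschitz constant on the same class is $L\sqrt k/(\pi_0\sigma_0^3)$, and the minimax risk is
$$\frac{L}{\sigma_0}\min\Big\{1,\frac{L\sqrt k}{\pi_0\sigma_0^2\sqrt n}\Big\}.$$
The proxy dimensions do not enter. The mass floor can also be removed. With arbitrarily rare classes, outcome bound $R$, overlap $\omega$, and rank margins $\sigma_x,\sigma_z$, the minimax risk is of order $R\min\{1,Lk/(\omega\sigma_x\sigma_z\sqrt n)\}$. The lower bounds hold for $k\ge3$ over explicit parameter ranges, and already for the average treatment effect. A single polynomial-time estimator attains both rates, and its only input is the sample. Honest adaptive confidence sets exist if either of two condition numbers has a known bound, and do not exist if neither has one.

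## 1 Introduction

When a hidden class drives both treatment and outcome, proxy measurements can stand in for it [Miao et al., 2018, Cui et al., 2024]. With finitely many classes they identify more than the average effect. Mazaheri et al. [2025] and Virk et al. [2026] recover the law
$$\nu_P=\sum_{u=1}^k p_u\delta_{\tau_u},\qquad p_u=P(U=u),\qquad \tau_u=E[Y(1)-Y(0)\mid U=u].$$

CausalSmith [2026, Theorems 1 and 2] showed that this target stays regular when effects collide. On a uniformly conditioned class $\mathcal M$, the map from the moment summary $S(P)$ to $\nu_P$ is Lipschitz, and $\nu_P$ has uniformly root-$n$ estimators. Four limitations remain:

- Every class needs a fixed amount of mass in each arm.
- The estimators must be given $k$ and the latent margins.
- The lattice search has an exponent that grows with $k$ and the proxy dimension.
- The lower bound concerns one two-class specification, so it fixes the power of $n$ and nothing else.

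We remove all four. The analysis rests on two condition numbers, $\chi_X(P)$ for the target proxy and $\chi_Z(P)$ for the reference proxy together with overlap. Neither depends on the class masses or on gaps between effects. Theorem 1 gives a modulus with constant $\chi_X(P)\chi_Z(Q)$ between laws $P$ and $Q$ that may have different numbers of classes. Theorem 2 gives a convex program with no tuning parameter whose output satisfies
$$E\,W_1(\widehat\nu_n,\nu_P)\le \frac{130\,RL\,\chi_X(P)\chi_Z(P)}{\sqrt n}$$
at every $P$. For estimation, this settles the question of adaptation to unknown cardinality and margins raised in CausalSmith [2026, Section 7.1]. Theorem 3 and Proposition 3 treat the same question for confidence sets. Theorem 4 shows that the modulus and the risk are optimal in all parameters simultaneously, with no logarithmic loss.

The estimator inverts no moment matrix and selects no rank. It looks for approximate eigenvectors of the two armwise matrix pencils at every point of a grid. In latent coordinates, any such family is a signed, approximate transport plan between the fitted law and the true law. The cost of that plan is controlled by an observable convex residual.

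Section 2 reviews earlier work and Section 3 defines the model. Sections 4 to 6 treat estimation, confidence sets, and lower bounds. Section 7 lists what remains open. The appendices contain all proofs.

## 2 Related work

The model and its moment factorization come from Mazaheri et al. [2025] and Virk et al. [2026]. Their pencil structure goes back to spectral identification of latent classes [Hu, 2008, Anandkumar et al., 2012]. The closest result is CausalSmith [2026]. From it we take the class $\mathcal M$, the use of Kantorovich duality to avoid eigenvalue gaps, and the idea of a lower-bound path that preserves a proxy factorization. The table compares the guarantees.

| result | conditions | estimator | upper bound | lower bound |
|---|---|---|---|---|
| Virk et al. [2026] | known $k$, separated effects | eigendecomposition | first-order root-$n$ bounds | none |
| CausalSmith [2026] | $\mathcal M$, all constants known | lattice with $O(n^{(d_xk+k^2+2k-1)/2})$ points | root-$n$; proved modulus constant is at least $d_x^2L^4/(\pi_0^2\sigma_0^6)$ | sharp in $n$ at one specification |
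| this paper | $\mathcal M$, no constant known | polynomial time | risk of order $L^2\sqrt k/(\pi_0\sigma_0^3\sqrt n)$; modulus constant $7L\sqrt k/(\pi_0\sigma_0^3)$ | sharp in $n,k,L,\pi_0,\sigma_0$ |
| this paper | no mass floor, no constant known | the same estimator | risk of order $RLk/(\omega\sigma_x\sigma_z\sqrt n)$ | sharp in $n,k,L,R,\omega,\sigma_x,\sigma_z$ |

Other recent work uses different experiments or targets. Saha et al. [2026] decompose a tensor formed from three conditionally independent proxies. Lan et al. [2026] estimate class effects in randomized experiments using a separately fitted class model. Wang et al. [2026] study weak proxies, with marginal counterfactual distributions as the target.

Several of our tools have known antecedents. The weights of Definition 3 split a treatment bridge function [Cui et al., 2024] by class. The entrywise identity in Lemma 3 is of the kind used by Hoffman and Wielandt [1953]. Our penalty is the 2-summing norm of Pietsch [1967]; see Tropp [2009] for its computation. Adding a norm penalty to an unsquared residual to absorb matrix noise is the device of robust least squares [El Ghaoui and Lebret, 1997]. The either-or form of Theorem 3 resembles the source-condition double robustness of Bennett et al. [2023] for linear functionals. Proposition 3 applies the argument of Gleser and Hwang [1987] and Dufour [1997].

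## 3 Setup and assumptions

We observe $n$ independent copies of $(T,X,Z,Y)\in\{0,1\}\times\mathbb R^{d_x}\times\mathbb R^{d_z}\times\mathbb R$. The latent class $U$ takes finitely many values, each with mass $p_u>0$. Unmarked vector norms are Euclidean, and $e_i$ is the $i$th basis vector.

**Assumption 1** (Proxy structure). *Under $P$, we have $Z\perp(X,Y)\mid(T,U)$, $X\perp(Y,T)\mid U$, and $Y(t)\perp T\mid U$ for $t=0,1$. Almost surely, $Y=Y(T)$ and $X_1=1$.*

Write
$$\mu_{tu}=E[Y(t)\mid U=u],\qquad \omega_{tu}=P(T=t\mid U=u).$$
The matrix $B$ has columns $b_u=E[X\mid U=u]$. The matrix $A_t$ has columns $a_{tu}=E[Z\mid U=u,T=t]$, with $a_{tu}=0$ if $\omega_{tu}=0$.

**Definition 1** (Model classes). *All three classes impose Assumption 1 and $\|X\|\max\{1,\|Z\|\}\le L$ almost surely. In particular $L\ge1$.*

- ***(Envelope class.)*** *$\mathcal P(L,R)$ requires only $|Y(t)|\le R$ in addition. The number of classes is arbitrary.*
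- ***(Mass-floor class.)*** *$\mathcal M$ requires exactly $k$ classes, $|Y|\|X\|\|Z\|\le L$, $P(U=u,T=t)\ge\pi_0$, and $\sigma_k(A_0),\sigma_k(A_1),\sigma_k(B)\ge\sigma_0$, where $0<\sigma_0\le1$. This is the class of CausalSmith [2026].*
- ***(Overlap class.)*** *$\mathcal N$ consists of the laws in $\mathcal P(L,R)$ with at most $k$ classes, $\omega_{tu}\ge\omega$, $\|Bv\|\ge\sigma_x\|v\|$, and $\|A_tv\|\ge\sigma_z\|v\|$ for all $v$, where $0<\sigma_x,\sigma_z\le1$. The masses $p_u$ are unrestricted.*

**Definition 2** (Summaries and metrics). *The summary $\bar S(P)=(\bar M_0,\bar M_1,\bar N_0,\bar N_1,m_X)$ has blocks*
$$\bar M_t=E[\mathbf 1\{T=t\}XZ^\top],\qquad \bar N_t=E[\mathbf 1\{T=t\}YXZ^\top],\qquad m_X=E[X].$$
*The summary $S(P)$ divides the arm-$t$ blocks by $P(T=t)$. For two five-block arrays $s,s'$ with block differences $\Delta M_t,\Delta N_t,\Delta m_X$, put*
$$d_S(s,s')=\|\Delta m_X\|+\sum_t\big(\|\Delta N_t\|_{\rm op}+\|\Delta M_t\|_{\rm op}\big),$$
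$$d_R(s,s')=2R\|\Delta m_X\|+\sum_t\big(\|\Delta N_t\|_F+7R\|\Delta M_t\|_F\big).$$

Up to transposition, $S(P)$ and $d_S$ are the summary and metric of CausalSmith [2026].

For a matrix $\Phi$, define
$$\|\Phi\|_\star=\min\Big\{\|a\|:\ \|\Phi x\|^2\le\sum_ja_j^2x_j^2\ \text{ for all }x\Big\}.$$

**Definition 3** (Condition numbers). *Let $\Phi_t(P)=(A_t^\dagger)^\top\operatorname{diag}(1/\omega_{tu})$, with columns $w_{tu}(P)$. Set*
$$\chi_X(P)=\max\Big\{1,\ \sup_{v\ne0}\frac{\|v\|_1}{\|Bv\|}\Big\},\qquad \chi_Z(P)=\max\{1,\|\Phi_0(P)\|_\star,\|\Phi_1(P)\|_\star\},$$
*and $\kappa(P)=\chi_X(P)\chi_Z(P)$. Put $\chi_Z(P)=\infty$ if some $A_t$ is not injective.*

A bound that contains an infinite condition number is void.

**Proposition 1** (Condition numbers under margins).

- ***(Overlap class.)*** *On $\mathcal N$, $\chi_X\le\sqrt k/\sigma_x$ and $\chi_Z\le\sqrt k/(\omega\sigma_z)$.*
- ***(Mass-floor class.)*** *We have $\mathcal M\subset\mathcal P(L,L/\sigma_0)$. On $\mathcal M$, $\chi_X\le\sqrt k/\sigma_0$, and both $\chi_Z$ and $\sum_u\|w_{tu}(P)\|$ are at most $1/(\pi_0\sigma_0)$.*

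## 4 Main results: optimal stability and tuning-free estimation

We begin with the population statement.

**Theorem 1** (Mass-free modulus).

- ***(General laws.)*** *Let $P,Q\in\mathcal P(L,R)$ have finite $\kappa$. Their numbers of classes may differ. Then*
$$W_1(\nu_P,\nu_Q)\le\chi_X(P)\,\chi_Z(Q)\,d_R(S(P),S(Q)).$$
*On $\mathcal N$ the constant is at most $k/(\omega\sigma_x\sigma_z)$.*
- ***(Mass-floor class.)*** *For $P,Q\in\mathcal M$,*
$$W_1(\nu_P,\nu_Q)\le\frac{7L\sqrt k}{\pi_0\sigma_0^3}\,d_S(S(P),S(Q)).$$

The first bound stays finite when a class mass tends to zero. In that limit the moment matrices lose rank, and bounds based on their pseudoinverses diverge.

The proof and the estimator use the same convex object.

**Definition 4** (Fits and residual). *A fit $\phi$ at radius $R$ consists of finitely many sites $\theta_j=(\theta_{0j},\theta_{1j})\in[-R,R]^2$, a probability vector $(q_j)$, and matrices $\Phi_0,\Phi_1$ with columns $w_{tj}\in\mathbb R^{d_z}$. Its law and size are*
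$$\nu_\phi=\sum_jq_j\delta_{\theta_{1j}-\theta_{0j}},\qquad |\phi|=\max\{1,\|\Phi_0\|_\star,\|\Phi_1\|_\star\}.$$
*Its residual at $s=(M_0,M_1,N_0,N_1,m_X)$ is*
$$\begin{aligned}J_R(\phi;s)={}&\sum_{t,j}\|(N_t-\theta_{tj}M_t)w_{tj}\|+2R\sum_j\|M_1w_{1j}-M_0w_{0j}\|\\&+2R\Big\|m_X-\sum_jM_0w_{0j}\Big\|+2R\sum_j|e_1^\top M_0w_{0j}-q_j|.\end{aligned}$$
*An $(R,n)$-grid fit is a fit whose sites are all the points $(iR/\ell,i'R/\ell)$ with integers $|i|,|i'|\le\ell=\lceil\sqrt n\rceil$.*

The first term asks $w_{tj}$ to select classes whose mean is near $\theta_{tj}$. The second asks both arms to select the same subpopulation. The third asks these subpopulations to add up to the whole population, and the fourth reads off their masses.

**Algorithm 1** (Tuning-free estimator $\widehat\nu_n$). The input is a sample of size $n\ge2$.

1. Put $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. On the first $n_1$ records, let $\widehat R$ be the maximum of $|Y|$ and $\widehat L$ the maximum of $\|X\|\max\{1,\|Z\|\}$. If $\widehat R=0$, return $\delta_0$.
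2. On the other $n_2$ records, clip $Y$ to $[-\widehat R,\widehat R]$. Let $\widehat S$ be the resulting sample-average version of $\bar S$.
3. Put $h=\widehat R/\sqrt{n_2}$ and $\lambda=20\widehat Lh$. Among $(\widehat R,n_2)$-grid fits, find $\widehat\phi$ that minimizes
$$V(\phi)=J_{\widehat R}(\phi;\widehat S)+\lambda|\phi|$$
to within $h$.
4. Return $\widehat\nu_n=\nu_{\widehat\phi}$.

**Theorem 2** (Adaptive root-$n$ risk). *Algorithm 1 has the following properties.*

- ***(Risk.)*** *For all $L$ and $R$, every $P\in\mathcal P(L,R)$, and every $n\ge2$,*
$$E\,W_1(\widehat\nu_n,\nu_P)\le R\min\Big\{4,\ \frac{130\,L\,\kappa(P)}{\sqrt n}\Big\}.$$
- ***(Computation.)*** *For rational data, the algorithm can be run in time polynomial in $n,d_x,d_z$ and the bit length of the data.*

When bounds on the constants are supplied, a constrained version has Gaussian tails at all levels simultaneously. In the next statement and in Section 5, $\widehat S_n$ is the sample-average version of $\bar S$ on the whole sample, and
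$$r_{n,\alpha}=15RL\,\frac{1+\sqrt{\log(1/\alpha)}}{\sqrt n}.$$

**Proposition 2** (Calibrated tails). *Let $\widehat\phi$ minimize $J_R(\phi;\widehat S_n)$ to within $R/\sqrt n$ over $(R,n)$-grid fits with $|\phi|\le\bar\chi$. If $P\in\mathcal P(L,R)$ and $\chi_Z(P)\le\bar\chi$, then for every $0<\alpha<1$,*
$$\Pr\big\{W_1(\nu_{\widehat\phi},\nu_P)>3\chi_X(P)\,\bar\chi\,r_{n,\alpha}\big\}\le\alpha.$$

On $\mathcal M$, take $R=L/\sigma_0$ and $\bar\chi=1/(\pi_0\sigma_0)$. This gives the tail statement of CausalSmith [2026, Theorem 2] with leading constant $45L^2\sqrt k/(\pi_0\sigma_0^3)$. If an output with at most $k$ atoms is wanted, a nearest such law in $W_1$ has at most twice the error.

## 5 Confidence sets and unknown conditioning

Estimation needs no knowledge of the condition numbers. Honest inference needs a bound on one of them, and either one suffices.

**Algorithm 2** (Confidence sets $\mathcal C^X$ and $\mathcal C^Z$). The inputs are the sample, $L$, $R$, $\alpha$, and a number $\bar\chi\ge1$. Put $r=r_{n,\alpha}$ and $h=R/\sqrt n$. All fits are $(R,n)$-grid fits.

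1. Let $\widehat\phi$ minimize $V_r(\phi)=J_R(\phi;\widehat S_n)+r|\phi|$ to within $h$. Let $\mathcal C^X$ be the closed $W_1$ ball with center $\nu_{\widehat\phi}$ and radius $\bar\chi V_r(\widehat\phi)$.
2. Let $\mathcal C^Z$ be the set of laws within distance $h$ of some $\nu_\phi$ with $|\phi|\le\bar\chi$ and $J_R(\phi;\widehat S_n)\le2\bar\chi r$.

**Theorem 3** (Honest adaptive confidence). *For every $P\in\mathcal P(L,R)$, both statements below hold on an event of probability at least $1-\alpha$.*

- ***(Target bound supplied.)*** *If $\chi_X(P)\le\bar\chi$, then $\nu_P\in\mathcal C^X$ and $\operatorname{diam}\mathcal C^X\le6\bar\chi\,\chi_Z(P)\,r_{n,\alpha}$.*
- ***(Reference bound supplied.)*** *If $\chi_Z(P)\le\bar\chi$, then $\nu_P\in\mathcal C^Z$ and $\operatorname{diam}\mathcal C^Z\le8\bar\chi\,\chi_X(P)\,r_{n,\alpha}$.*

Coverage of $\mathcal C^X$ requires neither overlap nor a rank condition on $A_t$. Coverage of $\mathcal C^Z$ requires no rank condition on $B$. Each diameter adapts to the condition number that was not supplied.

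**Proposition 3** (One bound is necessary). *Let $L\ge2$ and $d_x,d_z\ge2$. There is $P_*\in\mathcal P(L,R)$ with $\kappa(P_*)=2$ such that the following holds for every $n$. Any confidence set with coverage at least $1-\alpha$ over $\{P\in\mathcal P(L,R):\kappa(P)<\infty\}$ has diameter at least $R$ with $P_*$-probability at least $1-2\alpha$.*

## 6 Lower bounds and sharp rates

One family of laws gives all the converses. Its classes form three groups, and only the first group responds to treatment. A rank-one change of latent basis moves mass between the first two groups. The observed law registers this change only through the product of a weak direction of $X$ and a weak direction of $Z$.

**Proposition 4** (Three-group witness). *Suppose that*

- ***(Dimensions.)*** *$3\le k\le\min\{d_x,d_z\}$, and $m$ is an integer with $1\le m\le k/3$.*
- ***(Bounds and margins.)*** *$L\ge3$, $R>0$, $0<\sigma_x,\sigma_z\le1/10$, and $0<\pi\le1/8$.*

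*Put $\Psi=\sqrt{km}/(\pi\sigma_x\sigma_z)$. There are $k$-class laws $P_\beta$, for $0\le\beta\le1/24$, with the following properties.*

1. *$\nu_{P_\beta}$ is supported on $\{0,R\}$, and $\nu_{P_0}\{R\}-\nu_{P_\beta}\{R\}\ge\beta/13$.*
2. *The Kullback–Leibler divergence of one observed record under $P_\beta$ from that under $P_0$ is at most $(144\beta/(L\Psi))^2$.*
3. *$S(P_\beta)$ and $S(P_0)$ differ only in the block $M_1$, by a matrix of rank at most one and norm at most $17\beta/\Psi$.*
4. *If $m=1$, $\pi=\pi_0\le1/(4k)$, $\sigma_x=\sigma_z=\sigma_0$, and $R=L/(3\sigma_0)$, then $P_\beta\in\mathcal M$.*
5. *If $\pi=\omega/3$ with $\omega\le1/3$, then $P_\beta\in\mathcal N$.*

For a class $\mathcal V$, let $\mathfrak R_n(\mathcal V)=\inf_{\widetilde\nu_n}\sup_{P\in\mathcal V}E\,W_1(\widetilde\nu_n,\nu_P)$. The infimum is over all estimators, including those that know the constants of the class.

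**Theorem 4** (Sharp modulus and minimax risk). *Suppose that*

- ***(Dimensions.)*** *$3\le k\le\min\{d_x,d_z\}$ and $n\ge2$.*
- ***(Bounds and margins.)*** *$L\ge3$, $R>0$, $0<\pi_0\le1/(4k)$, $0<\omega\le1/3$, and $0<\sigma_0,\sigma_x,\sigma_z\le1/10$.*

*Then the following statements hold.*

- ***(Risk.)*** *With both ratios between $1/32000$ and $130$,*
$$\mathfrak R_n(\mathcal M)\asymp\frac L{\sigma_0}\min\Big\{1,\frac{L\sqrt k}{\pi_0\sigma_0^2\sqrt n}\Big\},\qquad \mathfrak R_n(\mathcal N)\asymp R\min\Big\{1,\frac{Lk}{\omega\sigma_x\sigma_z\sqrt n}\Big\}.$$
*Algorithm 1 attains both upper bounds. The same two-sided bounds hold for the minimax absolute error in estimating $E[Y(1)-Y(0)]$.*
- ***(Modulus on $\mathcal M$.)*** *The best Lipschitz constant of $S(P)\mapsto\nu_P$ for $d_S$ lies between $1/700$ and $7$ times $L\sqrt k/(\pi_0\sigma_0^3)$.*
- ***(Modulus on $\mathcal N$.)*** *The best Lipschitz constant for $d_R$ lies between $1/1600$ and $1$ times $k/(\omega\sigma_x\sigma_z)$.*

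## 7 Discussion, extensions, and open questions

Theorem 4 separates the sources of difficulty. Weak proxies, weak overlap, and many classes increase the risk. Colliding effects, rare classes, high proxy dimension, and ignorance of the constants do not change its worst-case order. On these classes, estimating the whole effect law costs only a universal factor more than estimating its mean.

The upper bounds extend unchanged to the joint law $\sum_up_u\delta_{(\mu_{0u},\mu_{1u})}$, estimated by $\sum_jq_j\delta_{\theta_j}$ under the $\ell_1$ transport cost. The proof of Lemma 3 already covers all test functions for that cost.

### 7.1 Open questions

The upper bounds hold for all parameter values, but we prove their optimality only in the range of Theorem 4. That range omits $k=2$, and it omits $\pi_0$ near $1/(2k)$, where the masses are almost known. We have not determined the best operator-norm modulus on $\mathcal N$. Theorem 2 controls expected loss, while the Gaussian tails of Proposition 2 use a supplied bound. The best tail behavior of a fully adaptive estimator remains open.

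# Appendices

## A Factorization, certificates, and concentration

**Lemma 1** (Moment factorization). *Let $P\in\mathcal P(L,R)$. Put $C_t=\operatorname{diag}(p_u\omega_{tu})A_t^\top$ and $D_t=\operatorname{diag}(\mu_{tu})$. Then*
$$\bar M_t=BC_t,\qquad\bar N_t=BD_tC_t,\qquad m_X=Bp,\qquad e_1^\top B=\mathbf 1^\top.$$

*Proof.* Fix a cell $\{U=u,T=t\}$ of positive mass. By Assumption 1, $X,Y,Z$ are mutually independent on this cell, with means $b_u,\mu_{tu},a_{tu}$. Summing over cells gives the first three identities. The last follows from $X_1=1$. ∎

**Lemma 2** (The penalty norm). *Let $\Phi$ have columns $w_j$.*

1. *We have $\|w_j\|\le\|\Phi\|_\star$, and $\sum_j\|Gw_j\|\le\|G\|_F\|\Phi\|_\star$ for every matrix $G$.*
2. *Summing the columns within the blocks of a partition, with empty blocks allowed, does not increase $\|\Phi\|_\star$.*
3. *For $\rho>0$, we have $\|\Phi\|_\star\le\rho$ if and only if some $d$ with $\sum_jd_j\le\rho$ satisfies $\begin{pmatrix}\rho I&\Phi\\\Phi^\top&\operatorname{diag}(d)\end{pmatrix}\succeq0$. In particular, $\|\cdot\|_\star$ is a norm.*

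*Proof.* Let $a\ge0$ attain the minimum in the definition. Taking $x=e_j$ gives $\|w_j\|\le a_j$. We can therefore write $\Phi=O\operatorname{diag}(a)$ with $\|O\|_{\rm op}\le1$, using zero columns where $a_j=0$. By Cauchy–Schwarz,
$$\sum_j\|Gw_j\|=\sum_ja_j\|GOe_j\|\le\|a\|\,\|GO\|_F\le\|a\|\,\|G\|_F.$$
For the second claim, apply the defining inequality to vectors that are constant on blocks. For the third, the Schur complement turns the matrix inequality into $\Phi^\top\Phi\preceq\rho\operatorname{diag}(d)$. This is the definition with $a_j^2=\rho d_j$. Hence $\|\cdot\|_\star$ is convex, and it is clearly homogeneous and definite. ∎

The next lemma is the main step. It places no condition on the fit, the reference proxy, or the class masses.

**Lemma 3** (Signed-coupling certificate). *Let $P\in\mathcal P(L,R)$, and let $s$ be $\bar S(P)$ or, when it is defined, $S(P)$. Every fit $\phi$ at radius $R$ satisfies*
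$$W_1(\nu_\phi,\nu_P)\le\chi_X(P)\,J_R(\phi;s).$$

*Proof.* By Lemma 1, $s$ has blocks $M_t=BC_t$ and $N_t=BD_tC_t$, after rescaling $C_t$ if $s=S(P)$. Put $\gamma^t_{uj}=(C_tw_{tj})_u$. Then
$$M_tw_{tj}=B\gamma^t_{\cdot j},\qquad (N_t-\theta_{tj}M_t)w_{tj}=B\big((\mu_{tu}-\theta_{tj})\gamma^t_{uj}\big)_u,\qquad e_1^\top M_0w_{0j}=\sum_u\gamma^0_{uj}.$$
Apply $\|v\|_1\le\chi_X\|Bv\|$ to the first three terms of $J_R$, and $\chi_X\ge1$ to the fourth. This gives
$$\begin{aligned}\chi_XJ_R(\phi;s)\ge{}&\sum_{t,u,j}|\gamma^t_{uj}|\,|\mu_{tu}-\theta_{tj}|+2R\sum_{u,j}|\gamma^1_{uj}-\gamma^0_{uj}|\\&+2R\sum_u\Big|p_u-\sum_j\gamma^0_{uj}\Big|+2R\sum_j\Big|\sum_u\gamma^0_{uj}-q_j\Big|.\end{aligned}\tag{1}$$

Let $f$ be 1-Lipschitz on $[-R,R]^2$ for the $\ell_1$ distance, with $f(0)=0$. Then $|f|\le2R$. With $\mu_u=(\mu_{0u},\mu_{1u})$,
$$\begin{aligned}\sum_up_uf(\mu_u)-\sum_jq_jf(\theta_j)={}&\sum_{u,j}\gamma^0_{uj}\{f(\mu_u)-f(\theta_j)\}\\&+\sum_u\Big(p_u-\sum_j\gamma^0_{uj}\Big)f(\mu_u)+\sum_j\Big(\sum_u\gamma^0_{uj}-q_j\Big)f(\theta_j).\end{aligned}$$
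The last two sums are bounded by the second line of (1). Since $|\mu_{1u}-\theta_{1j}|\le2R$, each term of the first sum is at most
$$|\gamma^0_{uj}|\,|\mu_{0u}-\theta_{0j}|+|\gamma^1_{uj}|\,|\mu_{1u}-\theta_{1j}|+2R|\gamma^1_{uj}-\gamma^0_{uj}|.$$
These terms add up to the first line of (1). To finish, take $f(\theta)=\varphi(\theta_1-\theta_0)$ with $\varphi$ 1-Lipschitz and $\varphi(0)=0$, and apply Kantorovich duality. ∎

**Lemma 4** (Perturbation of the residual). *For every fit $\phi$ at radius $R$ and all arrays $s,s'$,*
$$|J_R(\phi;s)-J_R(\phi;s')|\le2R\|\Delta m_X\|+\sum_{t,j}\big(\|\Delta N_tw_{tj}\|+7R\|\Delta M_tw_{tj}\|\big)\le|\phi|\,d_R(s,s').$$

*Proof.* Apply the triangle inequality term by term. The total coefficient of $\|\Delta M_tw_{tj}\|$ is at most $R+2R+2R+2R$. The second inequality follows from Lemma 2(1). ∎

**Lemma 5** (Population fits). *Let $P\in\mathcal P(L,R)$ have $\chi_Z(P)<\infty$.*

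1. *The fit with sites $\mu_u$, masses $p_u$, and weights $w_{tu}(P)$ has residual zero at $\bar S(P)$. With weights $P(T=t)w_{tu}(P)$, it has residual zero at $S(P)$.*
2. *Some $(R,n)$-grid fit $\phi^\circ$ satisfies*
$$|\phi^\circ|\le\chi_Z(P),\qquad J_R(\phi^\circ;\bar S(P))\le LR/\sqrt n,\qquad W_1(\nu_{\phi^\circ},\nu_P)\le R/\sqrt n.$$

*Proof.* Since $A_t^\top w_{tu}(P)=e_u/\omega_{tu}$, Lemma 1 gives $\bar M_tw_{tu}(P)=p_ub_u$ and $\bar N_tw_{tu}(P)=\mu_{tu}p_ub_u$. This proves the first claim.

For the second, move each $\mu_u$ to a nearest grid site. Add up the masses, and the weights, that arrive at the same site. Lemma 2(2) bounds the size. The last three terms of $J_R$ remain zero. Each coordinate moves by at most $R/(2\ell)$, so the first term is at most $2\sum_up_u\|b_u\|R/(2\ell)\le LR/\ell$. Each effect moves by at most $R/\ell$. ∎

**Lemma 6** (Dimension-free concentration). *Let $P\in\mathcal P(L,R)$. Put $\xi=\|X\|\max\{1,\|Z\|\}$, $v^2=E\xi^2$, and $\varepsilon=d_R(\widehat S_n,\bar S(P))$. Then*
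$$(E\varepsilon^2)^{1/2}\le14vR/\sqrt n,\qquad \Pr\{\varepsilon>r_{n,\alpha}\}\le\alpha.$$

*Proof.* Let $v_t^2=E[\mathbf 1\{T=t\}\xi^2]$. The sample averages estimating $m_X,\bar M_t,\bar N_t$ have root mean squared Euclidean or Frobenius errors at most $v/\sqrt n$, $v_t/\sqrt n$, and $Rv_t/\sqrt n$. Minkowski's inequality and $2v+8(v_0+v_1)\le(2+8\sqrt2)v\le14v$ give the first bound.

Replacing one record changes $\varepsilon$ by at most $20RL/n$. The bounded differences inequality [McDiarmid, 1989] gives
$$\Pr\{\varepsilon>E\varepsilon+x\}\le\exp\{-nx^2/(200R^2L^2)\}.$$
The second bound follows from $v\le L$ and $\sqrt{200}\le15$. ∎

## B The three-group witness

This appendix proves Proposition 4. We take $d_x=d_z=k$. For larger dimensions, append zero coordinates.

**Step 1: groups and features.** Split $\{1,\dots,k\}$ into groups $G_1,G_2,G_3$ of sizes
$$m_1=\lfloor(k-m)/2\rfloor,\qquad m_2=\lceil(k-m)/2\rceil,\qquad m_3=m.$$
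Then $\max\{m,k/4\}\le m_1\le m_2\le k/2$. Let $\iota_g$ be the uniform probability vector on $G_g$. For $v\in\mathbb R^k$, let $v^{(g)}$ be its sum over $G_g$, and put $\Pi v=v-\sum_gv^{(g)}\iota_g$. The map $\Pi$ is an orthogonal projection of rank $k-3$, and
$$\|v\|^2=\|\Pi v\|^2+\sum_g(v^{(g)})^2/m_g.$$

Choose $k\times k$ matrices $F_x$ and $F_z$, with the first row of $F_x$ equal to $\mathbf 1^\top$, such that
$$\|F_xv\|^2=(\mathbf 1^\top v)^2+(v^{(1)}-v^{(2)})^2+(v^{(3)})^2+\|\Pi v\|^2,$$
$$\|F_zv\|^2=\sum_g(v^{(g)})^2+\|\Pi v\|^2\ge\|v\|^2.$$
Their rows are the three displayed linear forms and an orthonormal basis of the range of $\Pi$. Their columns have norms at most $\sqrt3$ and $\sqrt2$, respectively. Columns of $F_z$ from different groups are orthogonal.

**Step 2: blurring kernels.** Let $\{g,g',g''\}=\{1,2,3\}$ and $0\le s\le1$. Define a column-stochastic matrix by
$$K^{gg'}_se_u=\tfrac14(\iota_g+\iota_{g'})+\begin{cases}\frac{1+s}4e_u+\frac{1-s}4\iota_{g'},&u\in G_g,\\[2pt] \frac{1+s}4e_u+\frac{1-s}4\iota_g,&u\in G_{g'},\\[2pt] \frac12e_u,&u\in G_{g''}.\end{cases}$$
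It multiplies $\iota_g-\iota_{g'}$ by $s/2$. For $y=K_s^{gg'}v$,
$$\|\Pi y\|\ge\tfrac14\|\Pi v\|,\quad \mathbf 1^\top y=\mathbf 1^\top v,\quad y^{(g)}-y^{(g')}=\tfrac s2(v^{(g)}-v^{(g')}),\quad y^{(g'')}=\tfrac12v^{(g'')}.\tag{2}$$
Set
$$s_x=\frac{6\sigma_x}{\sqrt k},\quad s_z=\frac{6\sigma_z}{L\sqrt m},\quad K_x=K^{12}_{s_x},\quad K_z=K^{23}_{s_z},\quad\zeta_x=\iota_1-\iota_2,\quad\zeta_z=\iota_3-\iota_2.$$

**Step 3: the laws.** Put
$$c=\beta(\mathbf 1_{G_3}-4\pi\mathbf 1_{G_2}),\qquad H=I+\zeta_xc^\top,\qquad H^{-1}=I-\frac{\zeta_xc^\top}{1+4\pi\beta},$$
$$f=\tfrac16(\iota_1+\iota_2+\iota_3),\qquad C=\tfrac12\operatorname{diag}(f)+ff^\top,\qquad f^1=(\tfrac14-\pi)\iota_1+\tfrac14\iota_2+\pi\iota_3.$$
The law $P_\beta$ is built from auxiliary labels $\Lambda_x,\Lambda_z\in\{1,\dots,k\}$.

- **(Treated arm.)** $P_\beta(T=1,U=u)=f^1_u$. If $u\in G_1$, then $\Lambda_z=u$ and $Z=\sigma_zF_ze_{\Lambda_z}$. Otherwise $\Lambda_z\sim K_ze_u$, which is supported on $G_2\cup G_3$, and $Z=(L/3)F_ze_{\Lambda_z}$.
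- **(Control arm.)** $P_\beta(T=0,U=u,\Lambda_z=i)=(H^{-1}C)_{ui}$, and $Z=F_ze_{\Lambda_z}$.
- **(Target proxy.)** Given $(U,T,\Lambda_z)$, draw $\Lambda_x\sim K_xHe_U$, and set $X=F_xe_{\Lambda_x}$.
- **(Outcomes.)** $Y(0)=0$, $Y(1)=R\,\mathbf 1\{U\in G_1\}$, and $Y=Y(T)$.

We check that these are probabilities. The vector $K_xHe_u=K_xe_u+\frac12s_xc_u\zeta_x$ sums to one. It is nonnegative because $K_xe_u\ge\frac14|\zeta_x|$ entrywise and $|c_u|\le\beta$.

Next, $H^{-1}C=C-\zeta_xz^\top$ with $z=Cc/(1+4\pi\beta)$. The vector $z$ is constant on groups. Since $(Cc)_i=f_i(c_i/2+c^\top f)$ and $c^\top f=\beta(1-4\pi)/6$, we have $|z_i|\le\beta f_i$. Also $|\zeta_x|\le6f$ entrywise, so
$$|(\zeta_xz^\top)_{ui}|\le6\beta f_uf_i.\tag{3}$$
Thus $H^{-1}C$ is nonnegative. Because $C\mathbf 1=f$, its row sums are
$$f^0=f-\Delta\zeta_x,\qquad\Delta=\frac{\beta(1-4\pi)}{6(1+4\pi\beta)}\in\Big[\frac\beta{13},\frac\beta6\Big].$$
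Each arm therefore has mass $1/2$. The mass of $G_1$ is smaller by $\Delta$ than under $P_0$, which proves claim 1. Assumption 1 holds by construction.

**Step 4: envelopes and cell masses.** We have $\|X\|\le\sqrt3\le L$ and $\|X\|\|Z\|\le\sqrt6L/3\le L$. The outcome is nonzero only for treated units in $G_1$. Hence $|Y|\|X\|\|Z\|\le\sqrt6R\sigma_z$, which is at most $L$ in the setting of claim 4.

In each arm, each of $G_1$ and $G_2$ has mass in $[1/8,1/4]$, spread evenly over at most $k/2$ classes. These classes have cell masses at least $1/(4k)$ and propensities in $[1/3,2/3]$. Group $G_3$ has treated mass $\pi$ and control mass $1/6$, also spread evenly. This gives the floor $\pi_0$ in claim 4. In claim 5, both propensities of a class in $G_3$ are at least $\pi/(\pi+1/6)\ge3\pi=\omega$.

**Step 5: rank margins.** For the target proxy, $B=F_xK_xH$. By (2),
$$\|F_xK_xv\|^2\ge(\mathbf 1^\top v)^2+\frac{9\sigma_x^2}k(v^{(1)}-v^{(2)})^2+\tfrac14(v^{(3)})^2+\tfrac1{16}\|\Pi v\|^2.$$
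We have $m_1,m_2\ge k/4$, $k\ge3$, and $(v^{(1)}+v^{(2)})^2\le2(\mathbf 1^\top v)^2+2(v^{(3)})^2$. Therefore
$$\|v\|^2\le\tfrac43(\mathbf 1^\top v)^2+\frac2k(v^{(1)}-v^{(2)})^2+\tfrac73(v^{(3)})^2+\|\Pi v\|^2.$$
Comparing terms and using $4\sigma_x^2\le1/25$ gives $\|F_xK_xv\|\ge2\sigma_x\|v\|$. Moreover, $\|H-I\|_{\rm op}\le\sqrt{8/k}\cdot\beta\sqrt k\le1/2$. Hence $\sigma_k(B)\ge\sigma_x$.

For $A_1$, the columns indexed by $G_1$ are orthogonal to the others, so we treat the two blocks separately. If $v$ is supported on $G_1$, then $\|A_1v\|=\sigma_z\|F_zv\|\ge\sigma_z\|v\|$. If $v$ is supported on $G_2\cup G_3$, then (2) gives
$$\|F_zK_zv\|^2\ge\tfrac1{16}\|\Pi v\|^2+\frac{s_z^2}4\big\{(v^{(2)})^2+(v^{(3)})^2\big\}\ge\min\Big\{\frac1{16},\frac{ms_z^2}4\Big\}\|v\|^2=\frac{9\sigma_z^2}{L^2}\|v\|^2.$$
Multiplying by $(L/3)^2$ shows that $\sigma_k(A_1)\ge\sigma_z$.

For the control arm, $A_0=F_zK_0$, where $K_0e_u$ is row $u$ of $H^{-1}C$ divided by $f^0_u$. This vector equals $\{f_u/(2f_u^0)\}e_u$ plus a vector that is constant on groups. The coefficient and the added vector depend on $u$ only through its group, and $f^0\le(1+\beta)f$. It follows that $\|\Pi K_0v\|\ge\|\Pi v\|/3$.

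It also follows that $K_0$ acts on the three group sums through a $3\times3$ column-stochastic matrix $\bar K$. Each diagonal block of $C$ has total mass $1/9$. By (3),
$$\bar K_{gg}\ge\frac{1/9-\beta/6}{(1+\beta)/6}\ge\frac35.$$
Consequently $\|\bar Kx\|_1\ge\sum_g(2\bar K_{gg}-1)|x_g|\ge\|x\|_1/5$, and $\|\bar Kx\|\ge\|x\|/(5\sqrt3)\ge\|x\|/9$. Hence $\|A_0v\|\ge\|F_zv\|/9\ge\sigma_z\|v\|$. Together with Step 4, this proves claims 4 and 5.

**Step 6: the observed laws.** The observed record is a fixed function of $(T,Y,\Lambda_x,\Lambda_z)$. Consider the mass matrix of $(\Lambda_x,\Lambda_z)$ for each value of $(T,Y)$.

On $\{T=0\}$ it is $K_xH\cdot H^{-1}C=K_xC$, which does not depend on $\beta$. On $\{T=1,Y=R\}$ it does not depend on $\beta$, because $c$ vanishes on $G_1$. On $\{T=1,Y=0\}$, we use $\sum_uf^1_uc_ue_u=\beta\pi\zeta_z$ to see that it changes by
$$(K_x\zeta_x)(\beta\pi K_z\zeta_z)^\top=\eta\,\zeta_x\zeta_z^\top,\qquad\eta=\frac{\beta\pi s_xs_z}4=\frac{9\beta}{L\Psi}.$$

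Under $P_0$, group $G_2$ alone contributes at least $\frac1{64}|\zeta_x||\zeta_z|^\top$ entrywise to this last matrix. The Kullback–Leibler divergence is at most the chi-square divergence, which is at most
$$64\eta^2\|\zeta_x\|_1\|\zeta_z\|_1=(16\eta)^2.$$
Data processing gives claim 2.

The change occurs where $T=1$ and $Y=0$, so it leaves $M_0,N_0,N_1$ fixed. It leaves $m_X$ fixed because $\mathbf 1^\top\zeta_z=0$. It changes $M_1$ by $2\eta(L/3)(F_x\zeta_x)(F_z\zeta_z)^\top$. Since $\|F_x\zeta_x\|=2$ and $\|F_z\zeta_z\|=\sqrt2$, this matrix has norm $12\sqrt2\,\beta/\Psi\le17\beta/\Psi$. This proves claim 3. ∎

## C Proofs of the main results

*Proof of Proposition 1.* The bounds on $\chi_X$ follow from $\|v\|_1\le\sqrt k\|v\|$. If $A_t$ has smallest singular value at least $\sigma$, then $\|\Phi_t(P)x\|^2\le\sum_ux_u^2/(\sigma\omega_{tu})^2$. Hence
$$\|\Phi_t(P)\|_\star\le\sigma^{-1}\Big(\sum_u\omega_{tu}^{-2}\Big)^{1/2},\qquad\|w_{tu}(P)\|\le(\sigma\omega_{tu})^{-1}.$$
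On $\mathcal N$, use $\omega_{tu}\ge\omega$. On $\mathcal M$, use $1/\omega_{tu}\le p_u/\pi_0$ and $\|p\|\le\|p\|_1=1$.

It remains to bound the outcomes on $\mathcal M$. In each cell we have $\|a_{tu}\|\ge\sigma_0$, so $\|Z\|\ge\sigma_0$ with positive conditional probability. In that cell, $Y$ is independent of $Z$, and $|Y|\|Z\|\le L$ because $\|X\|\ge1$. Therefore $|Y|\le L/\sigma_0$ almost surely in the cell. Consistency and latent ignorability transfer this bound to $Y(t)$ given $U=u$. ∎

*Proof of Theorem 1.* Let $\phi$ be the fit from Lemma 5(1) that has residual zero at $S(Q)$. It satisfies $\nu_\phi=\nu_Q$ and $|\phi|\le\chi_Z(Q)$. Lemmas 3 and 4 give
$$W_1(\nu_P,\nu_Q)\le\chi_X(P)J_R(\phi;S(P))\le\chi_X(P)\chi_Z(Q)\,d_R(S(P),S(Q)).$$
The constant on $\mathcal N$ comes from Proposition 1.

On $\mathcal M$, take $R=L/\sigma_0\ge1$. The weights of $\phi$ satisfy $\sum_j\|w_{tj}\|\le1/(\pi_0\sigma_0)$. The first inequality of Lemma 4 then gives
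$$J_R(\phi;S(P))\le\frac{7R}{\pi_0\sigma_0}\,d_S(S(P),S(Q)).$$
Multiply by $\chi_X(P)\le\sqrt k/\sigma_0$. ∎

*Proof of Theorem 2.* Both laws are supported on $[-2R,2R]$, so the loss is at most $4R$. Assume $\kappa=\kappa(P)<\infty$. The argument applies to any Borel choice of $\widehat\phi$. One such choice is the first point of a fixed dense sequence that comes within $h$ of the infimum.

1. Condition on the first $n_1$ records. For a fresh record, with $\xi$ as in Lemma 6, let $\delta=P(\xi>\widehat L)$ and $\delta'=P(|Y|>\widehat R)$. By exchangeability, $E\delta$ and $E\delta'$ are at most $1/(n_1+1)\le2/n$.

2. Let $\widetilde P$ be $P$ with both potential outcomes clipped to $[-\widehat R,\widehat R]$. Then $\widetilde P\in\mathcal P(L,\widehat R)$, and its condition numbers are those of $P$. By Lemma 2(1), $1/\omega_{tu}=a_{tu}^\top w_{tu}(P)\le L\chi_Z$. Coupling the two effect laws through $U$ gives
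$$W_1(\nu_P,\nu_{\widetilde P})\le R\sum_{t,u}\omega_{tu}^{-1}P(|Y|>\widehat R,\,U=u,\,T=t)\le RL\chi_Z\delta'.$$
The expectation of this bound is at most $\sqrt2RL\kappa/\sqrt n$. If $\widehat R=0$, then $\widehat\nu_n=\nu_{\widetilde P}$, so we suppose $\widehat R>0$ in the next two steps.

3. Put $\varepsilon=d_{\widehat R}(\widehat S,\bar S(\widetilde P))$. Lemmas 4 and 5 give
$$V(\widehat\phi)\le V(\phi^\circ)+h\le Lh+(\varepsilon+\lambda)\chi_Z+h\le\chi_Z(2Lh+\lambda+\varepsilon).$$
Lemma 4 also gives
$$J_{\widehat R}(\widehat\phi;\bar S(\widetilde P))\le J_{\widehat R}(\widehat\phi;\widehat S)+\varepsilon|\widehat\phi|\le(1+\varepsilon/\lambda)V(\widehat\phi).$$
By Lemma 3,
$$W_1(\widehat\nu_n,\nu_{\widetilde P})\le\kappa\,(1+\varepsilon/\lambda)(2Lh+\lambda+\varepsilon).\tag{4}$$
This holds even when the noise $\varepsilon$ exceeds the penalty level $\lambda$.

4. Suppose $L^2\delta\le1$. Since $\widehat L\ge1$, we have $E\xi^2\le\widehat L^2+L^2\delta\le2\widehat L^2$. By Lemma 6, the conditional root mean square of $\varepsilon$ is at most $14\sqrt2\,\widehat Lh\le\lambda$. By Cauchy–Schwarz, the conditional expectation of (4) is at most
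$$2\kappa(2Lh+2\lambda)\le84\kappa Lh\le84\sqrt2\,RL\kappa/\sqrt n.$$

5. The event $L^2\delta>1$ has probability at most $\min\{1,2L^2/n\}\le\sqrt2L/\sqrt n$. On it, $W_1(\widehat\nu_n,\nu_{\widetilde P})\le4R$. The three contributions add up to at most $89\sqrt2\,RL\kappa/\sqrt n\le130RL\kappa/\sqrt n$.

6. For computation, let $L'$ be the largest value of $\xi$ in the whole sample. Comparison with a fit whose weights are zero shows that minimizers satisfy $|\phi|\le1+L'\sqrt n$. By Lemma 2(1), we may minimize over the product of an explicit box and a simplex, in dimension $O(nd_z)$.

   The function $V/\widehat R$ is convex, with Lipschitz constant polynomial in $n$ and $L'$. It can be evaluated to any precision in polynomial time, since $\|\Phi\|_\star^2=\min\{\sum_jd_j:\operatorname{diag}(d)\succeq\Phi^\top\Phi\}$ is a strictly feasible semidefinite program with explicitly bounded solutions. The ellipsoid method minimizes such a function over such a set, to additive accuracy $\epsilon$, in time polynomial in the dimension, the encoding length, and $\log(1/\epsilon)$ [Grötschel et al., 1988, Section 4.3]. Here $\epsilon=1/\sqrt{n_2}$ suffices. ∎

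*Proof of Proposition 2.* Let $h=R/\sqrt n$, and let $\varepsilon$ be as in Lemma 6. The fit $\phi^\circ$ of Lemma 5 is feasible. Applying Lemma 4 twice gives
$$J_R(\widehat\phi;\bar S(P))\le J_R(\phi^\circ;\widehat S_n)+h+\bar\chi\varepsilon\le2Lh+2\bar\chi\varepsilon.$$
On $\{\varepsilon\le r_{n,\alpha}\}$, this is at most $3\bar\chi r_{n,\alpha}$. Lemmas 3 and 6 finish the proof. ∎

*Proof of Theorem 3.* Work on the event $\{\varepsilon\le r\}$ of Lemma 6, and note that $2Lh\le r$.

Suppose $\chi_X(P)\le\bar\chi$. Lemma 4 gives $J_R(\widehat\phi;\bar S(P))\le V_r(\widehat\phi)$, so Lemma 3 gives $\nu_P\in\mathcal C^X$. If $\chi_Z(P)<\infty$, comparison with $\phi^\circ$ gives
$$V_r(\widehat\phi)\le2Lh+2r\chi_Z(P)\le3r\chi_Z(P),$$
which bounds the diameter.

Suppose $\chi_Z(P)\le\bar\chi$. Then $J_R(\phi^\circ;\widehat S_n)\le Lh+\bar\chi r\le2\bar\chi r$ and $W_1(\nu_{\phi^\circ},\nu_P)\le h$. Hence $\nu_P\in\mathcal C^Z$. Every fit used in the definition of $\mathcal C^Z$ has $J_R(\phi;\bar S(P))\le3\bar\chi r$. By Lemma 3, every member of $\mathcal C^Z$ lies within $h+3\chi_X(P)\bar\chi r\le4\chi_X(P)\bar\chi r$ of $\nu_P$. ∎

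*Proof of Proposition 3.* Let $T$ be a fair coin independent of all other variables except $Y$. Put $X=(1,X_2,0,\dots,0)$, $Z=(1,Z_2,0,\dots,0)$, and $Y(0)=0$.

Under $P_*$ there is one class, and $X_2$, $Z_2$, and $Y(1)/R$ are independent uniform signs. Then $\kappa(P_*)=2$ and $\nu_{P_*}=\delta_0$.

Under $Q_s$, for $0<s<1$, the class $U$ is a uniform sign and $Y(1)=RU$. Given $U$, the variables $X_2$ and $Z_2$ are independent signs with mean $sU$. Then $\kappa(Q_s)<\infty$, and $\nu_{Q_s}=\frac12(\delta_{-R}+\delta_R)$ is at distance $R$ from $\delta_0$.

As $s\to0$, the law of the observed sample under $Q_s$ converges in total variation to its law under $P_*$. An honest set therefore contains each of the two effect laws with $P_*$-probability at least $1-\alpha$. It contains both with probability at least $1-2\alpha$. ∎

*Proof of Theorem 4.* The upper bounds follow from Theorems 1 and 2 and Proposition 1. The means of two laws differ by at most their $W_1$ distance. Upper risk bounds therefore pass from the law to the average effect, and lower risk bounds pass in the other direction.

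For $\mathcal M$, apply Proposition 4 with the choices in claim 4. Then $\Psi=\sqrt k/(\pi_0\sigma_0^2)$ and $R=L/(3\sigma_0)$. For $\mathcal N$, take $\pi=\omega/3$ and $m=\lfloor k/3\rfloor\ge k/5$. Then $\Psi\ge k/(\omega\sigma_x\sigma_z)$.

In either case, set $\beta=\min\{1/24,\ L\Psi/(204\sqrt n)\}$. By claim 2, the divergence between the two $n$-sample laws is at most $(144/204)^2<1/2$. By Pinsker's inequality, their total variation distance $\mathrm{TV}$ is at most $1/2$. By claim 1, the average effects differ by at least $R\beta/13$.

For any estimator of the average effect, the triangle inequality shows that the two expected absolute errors sum to at least $(1-\mathrm{TV})R\beta/13$. The larger of them is therefore at least
$$\frac{R\beta}{52}\ge\frac{R}{10608}\min\Big\{1,\frac{L\Psi}{\sqrt n}\Big\}.$$
Substituting the two choices of $R$ and $\Psi$ proves the risk bounds.

Finally, claims 1 and 3 give
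$$\frac{W_1(\nu_{P_0},\nu_{P_\beta})}{d_S(S(P_0),S(P_\beta))}\ge\frac{R\Psi}{221},\qquad\frac{W_1(\nu_{P_0},\nu_{P_\beta})}{d_R(S(P_0),S(P_\beta))}\ge\frac{\Psi}{1547}.$$
The second inequality uses the equality of the Frobenius and operator norms for a rank-one matrix. These are the two lower bounds on the modulus. ∎
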